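\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,float}

\newtheorem{sat}{Theorem}[section]
\newtheorem{lem}[sat]{Lemma}
\newtheorem{prop}[sat]{Proposition}
\theoremstyle{remark}
\newtheorem*{bem}{Remark}
\numberwithin{equation}{section}

\newcommand{\BR}{\mathbb R}
\newcommand{\BS}{\mathbb S}
\newcommand{\CV}{\mathcal V}
\newcommand{\II}{\mathrm{II}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\round}{Round}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Sharp sample sizes for the correlation estimator]{Sharp sample sizes for the correlation estimator of the dimension of a manifold}
\author{Claude}
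\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to a universal constant, how many points have to be sampled from a reach-$1$ submanifold of euclidean space for the two-scale correlation estimator to return its dimension with $90\%$ confidence. Our bounds are explicit, and they improve those of Grillet and Souto in each of the dimensions $1,\dots,10$.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that a data set $X\subset\BR^s$ has been sampled from an unknown submanifold $M$. A classical way to guess the dimension of $M$, going back to Grassberger and Procaccia \cite{GP}, is to watch how fast the set
$$PX(\epsilon)=\big\{\{x,y\}\subset X\text{ with }0<|x-y|\le\epsilon\big\}$$
grows with $\epsilon$. With two scales $\epsilon_1>\epsilon_2>0$ this leads to the estimator
\begin{equation}\label{eq estimator}
\dim_{\Corr(\epsilon_1,\epsilon_2)}(X)=\round\left(\frac{\log|PX(\epsilon_1)|-\log|PX(\epsilon_2)|}{\log\epsilon_1-\log\epsilon_2}\right).
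\end{equation}
At small scales there are few pairs to count, while at large scales curvature distorts the answer. One would like to know the best scales, and the number of points that they require.

Finite sample guarantees are known for several other methods. Niyogi, Smale and Weinberger \cite{NSW} recover the whole homology of $M$. For the dimension alone there are results for estimators based on nearest neighbors \cite{FSA}, travelling salesman paths \cite{KRW}, Wasserstein distances \cite{BJPR}, local PCA \cite{LON} and Gaussian kernels \cite{Andersson}. The explicit sample sizes in \cite{NSW,BJPR,LON} grow at least linearly with $\vol(M)$.

The closest work to ours, and as far as we know the best result on \eqref{eq estimator}, is due to Grillet and Souto \cite[Theorem 1.1]{GS}. For each $d\le 10$ they give scales and constants $a,b$ such that $a+b\cdot\vol(M)^{\frac12}$ points yield the right answer with $90\%$ probability on every closed $d$-manifold of reach $\tau(M)\ge1$. They ask what the optimal scales are, and they derive a much smaller heuristic value of $b$ by ignoring both curvature and the dependence between pairs. We begin by improving their theorem, for the same estimator and under the same hypotheses. Throughout, samples are independent and uniform with respect to the riemannian volume.

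\begin{sat}\label{sat table}
For $d=1,\dots,10$ take $\epsilon_1,\epsilon_2,a_d,b_d,b_d'$ from Table \ref{table main}. Let $M\subset\BR^s$ be a closed submanifold with $1\le\dim(M)\le d$ and $\tau(M)\ge1$, and let $X$ be a sample of $n$ points of $M$. Then
$$\dim_{\Corr(\epsilon_1,\epsilon_2)}(X)=\dim(M)$$
with probability at least $90\%$ in each of the following cases:
\begin{enumerate}
\item $n\ge a_d+b_d\cdot\vol(M)^{\frac12}$.
\item $n\ge b_d'\cdot\vol(M)^{\frac12}$, provided that $\dim(M)=d\ge2$ and that $\vol(M)$ exceeds a certain universal constant.
\end{enumerate}
\end{sat}

\begin{table}[H]
\begin{tabular}{|r|l|l||r|r|r||r|r|r|}
\hline
\multicolumn{6}{|c||}{Theorem \ref{sat table}}&\multicolumn{3}{c|}{Grillet--Souto}\\ \hline
$d$&$\epsilon_1$&$\epsilon_2$&$a_d$&$b_d$&$b_d'$&$a$&$b$&heuristic $b$\\ \hline
1&1&0.16&6&16&--&9&21&5\\ \hline
2&0.86&0.26&70&32&23&94&58&12\\ \hline
3&0.73&0.30&180&63&38&635&146&22\\ \hline
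4&0.65&0.30&310&131&73&2786&392&50\\ \hline
5&0.59&0.31&510&285&150&7013&1119&128\\ \hline
6&0.54&0.31&690&640&320&13221&3366&355\\ \hline
7&0.51&0.31&1100&1500&720&25138&10644&964\\ \hline
8&0.48&0.31&1500&3650&1700&50033&34890&2949\\ \hline
9&0.45&0.31&1900&9200&4200&63876&119533&9458\\ \hline
10&0.43&0.30&2200&24000&11000&139412&425554&33021\\ \hline
\end{tabular}
\medskip
\caption{Our scales and constants, next to the constants in \cite{GS}.}\label{table main}
\end{table}

Both coefficients go down in every row. In dimension $10$ the leading one drops by a factor of more than $17$, and of more than $38$ if the volume is large. For $d\ge6$ the number $b_d'$ is even smaller than the heuristic value, and so is $b_d$ for $d\ge9$. This is possible because the heuristic was evaluated at the scales of \cite{GS}, and we show that larger scales are safe.

Our main result covers all dimensions, and shows that no other choice of scales can gain more than a universal constant. Denote by $\omega_d$ the volume of the unit ball in $\BR^d$ and set
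$$N_d(V)=(d+8)^2\cdot\left(\frac{d+8}2\right)^{\frac d4}\cdot\left(\frac V{\omega_d}\right)^{\frac12}.$$

\begin{sat}\label{sat sharp}
There is a universal constant $c>0$ such that the following holds for every $d\ge1$.
\begin{enumerate}
\item Take the scales from Table \ref{table main} if $d\le10$, and otherwise take
$$\epsilon_1=\sqrt{\frac2d}\quad\text{and}\quad\epsilon_2=\sqrt{\frac2{d+8}}.$$
For every closed $d$-dimensional $M\subset\BR^s$ with $\tau(M)\ge1$, a sample $X$ of at least $N_d(\vol(M))$ points satisfies $\dim_{\Corr(\epsilon_1,\epsilon_2)}(X)=d$ with probability at least $90\%$.
\item Let $V\ge\vol(\BS^d)$ and $n\le c\cdot N_d(V)$. For any scales $\epsilon_1>\epsilon_2>0$ there is a closed $d$-dimensional $M\subset\BR^{d+1}$ with $\tau(M)=1$ and $\frac V2\le\vol(M)\le V$, for which a sample $X$ of $n$ points satisfies $\dim_{\Corr(\epsilon_1,\epsilon_2)}(X)=d$ with probability less than $90\%$.
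\end{enumerate}
\end{sat}

The condition on $V$ is no restriction, since no closed $d$-manifold of reach at least $1$ has smaller volume than $\BS^d$. Note that (2) is a statement about \eqref{eq estimator} and says nothing about other estimators. We have computed neither $c$ nor the volume threshold in Theorem \ref{sat table} (2).

As in \cite{GS}, the geometric problem is to control the growth of the volume of the {\em thick diagonal},
$$C(r)=\vol\big(\{(x,y)\in M\times M\text{ with }|x-y|\le r\}\big).$$
We bound the slope of its log-log plot at each single scale.

\begin{sat}\label{sat slope}
If $M\subset\BR^s$ is a closed $d$-dimensional submanifold with $\tau(M)\ge1$, then
$$\left|\frac{r\,C'(r)}{C(r)}-d\right|\le d\cdot\left(\frac{r^2}4+\frac{r^4}8\right)$$
for all $0<r\le\min\{1,\sqrt{2/d}\}$.
\end{sat}

Spheres of large dimension show that the constant $\frac14$ cannot be improved, see \eqref{eq sphere slope}. The leading term is the one suggested by the expansion of the volume of small extrinsic balls due to Karp and Pinsky \cite{KP}, an expansion that has recently been used for dimension estimation in \cite{DDSC}. Its remainder involves derivatives of the second fundamental form, which the reach does not control. We argue instead by averaging over the geodesic flow, a device used by Kwong \cite{Kwong1,Kwong2} and by Brown and Freedman \cite{BF} to sharpen the Bishop--Gromov theorem. The point is that, although the reach only guarantees $\Ric\ge-2(d-1)$, the relevant averages behave almost as if we had $\Ric\ge-\frac{d+2}2$.

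\begin{bem}
In \cite{GS} the manifold is compared with the space of constant curvature $-2$, where the log-log slope of the volume of balls at radius $\sqrt{t/d}$ is $d+\frac23t+o(1)$ as $d\to\infty$. That method thus needs $\epsilon_2^2\le(\frac34+o(1))/d$, and it asks for at least $(\vol(M)/\omega_d\epsilon_2^d)^{\frac12}$ points. The gain in Theorem \ref{sat sharp} is hence exponential in the dimension, namely a factor of at least $(\frac83-o(1))^{d/4}$.
\end{bem}

Section \ref{sec estimator} fixes notation, and Theorem \ref{sat slope} is proved in Section \ref{sec geometry}. The bounds valid for all volumes are obtained in Section \ref{sec sampling}, those for large volume in Section \ref{sec large}, and the lower bound in Section \ref{sec lower}.

\section{The estimator}\label{sec estimator}

In this section we express the success of \eqref{eq estimator} in terms of the signs of two sums over pairs. Closed manifolds are smooth, compact and without boundary, but need not be connected. If $PX(\epsilon_2)$ is empty, we say that the estimator has failed.

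Let $X=\{x_1,\dots,x_n\}$ be sampled from a closed submanifold $M$ of dimension $k\ge1$. For $i=1,2$ let $f_i(x,y)$ be the indicator function of $|x-y|\le\epsilon_i$, and set
$$P_i=|PX(\epsilon_i)|,\qquad p_i=E(f_i)=\frac{C(\epsilon_i)}{\vol(M)^2},\qquad\lambda=E(P_2)=\binom n2p_2.$$
We also set
$$T=\left(\frac{\epsilon_1}{\epsilon_2}\right)^{\frac12},\qquad q=\left(\frac{\epsilon_2}{\epsilon_1}\right)^k,\qquad u=q\cdot\frac{p_1}{p_2}.$$
The number $u$ measures the bias: it would be $1$ if all balls were euclidean. For $t>0$ consider
$$h_t=tf_2-qf_1\quad\text{and}\quad W_t=\sum_{i<j}h_t(x_i,x_j)=tP_2-qP_1.$$
The quotient in \eqref{eq estimator} lies in $(k-\frac12,k+\frac12)$ exactly when $T^{-1}<qP_1/P_2<T$. This gives:

\begin{lem}\label{lem signs}
If $W_{1/T}<0<W_T$, then \eqref{eq estimator} returns $k$. Conversely, if \eqref{eq estimator} returns $k$, then $P_1>P_2\ge1$ and $W_{1/T}\le0$.\qed
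\end{lem}

Since $f_1f_2=f_2$ we have
\begin{equation}\label{eq moments}
E(h_t)=p_2(t-u),\qquad E(h_t^2)=p_2\big(t^2+q(u-2t)\big).
\end{equation}
Finally, if $\bar h_t(x)$ is the mean of $h_t(x,\cdot)$, then expanding the square yields
\begin{equation}\label{eq variance}
\Var(W_t)=\binom n2\Var(h_t)+n(n-1)(n-2)\Var(\bar h_t).
\end{equation}

\section{Some geometry}\label{sec geometry}

In this section $M\subset\BR^s$ is a closed $d$-dimensional submanifold with $\tau(M)\ge1$, meaning that every point at distance less than $1$ from $M$ has a unique closest point in $M$. We study first the growth of individual balls, and then that of their average.

\subsection{What the reach gives us}
Let $\II$ be the second fundamental form of $M$ and $H$ its trace. We will use the following known facts.

\begin{prop}\label{prop reach}
Let $x,y\in M$.
\begin{enumerate}
\item The component of $y-x$ normal to $T_yM$ has length at most $\frac12|x-y|^2$.
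\item If $|x-y|<2$, then $d_M(x,y)\le2\arcsin(\frac12|x-y|)$.
\item We have $|\II(v,v)|\le|v|^2$ for all tangent vectors $v$, the sectional curvature lies in $[-2,1]$, and the injectivity radius is at least $\pi$.
\end{enumerate}
\end{prop}

These are respectively \cite[Theorem 4.18]{Federer}, \cite[Lemma 3]{BLW} and \cite[Proposition A.1]{Aamari}. Write the volume element in geodesic polar coordinates as $J(v,t)\,dt\,dv$, where $v$ is a unit tangent vector. By (3) and the comparison theorems of G\"unther and Bishop (see \cite{Chavel}) we have
\begin{equation}\label{eq jacobian}
\sin^{d-1}(t)\le J(v,t)\le\left(\frac{\sinh(\sqrt2t)}{\sqrt2}\right)^{d-1}\quad\text{for }0<t<\pi.
\end{equation}
Together with the usual bound for Wallis' integrals, this gives
\begin{equation}\label{eq minimal volume}
\vol(M)\ge\vol(\BS^d)=d\,\omega_d\int_0^\pi\sin^{d-1}(t)\,dt\ge\sqrt{2\pi d}\cdot\omega_d.
\end{equation}

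\subsection{Growth of balls}
Let $F_x(r)$ be the volume of $\{y\in M,\ |x-y|\le r\}$, so that $C(r)=\int_MF_x(r)\,dx$, and set
$$\eta(r)=\frac{r^2}{4-r^2}.$$
The next argument is a variant of the classical proof of the monotonicity formula \cite{Simon}.

\begin{prop}\label{prop balls}
For all $x\in M$ and $0<r\le1$ we have
$$d-d\cdot\eta(r)\le\frac{rF_x'(r)}{F_x(r)}\le d+(3d-2)\cdot\eta(r).$$
\end{prop}

\begin{proof}
For $y\in M$ decompose $z=y-x$ into its tangential and normal parts $z^\top$ and $z^\perp$ at $y$, and set $\rho=|z|$ and $\sigma=|z^\perp|/\rho$. We work in the region $0<\rho\le1$. By Proposition \ref{prop reach} we have $\sigma\le\rho/2$, so $\nabla\rho=z^\top/\rho$ does not vanish there. The vector field
$$Z=\frac{z^\top}{1-\sigma^2}$$
satisfies $Z(\rho)=\rho$. By the co-area formula its flux through $\{\rho=r\}$ is $rF_x'(r)$, and this flux tends to $0$ with $r$.

Set $e=z^\top/|z^\top|$. We have $\dv(z^\top)=d+\langle H,z\rangle$, and the derivative of $|z^\perp|^2$ in the direction $v$ is $-2\langle\II(v,z^\top),z\rangle$. It follows that
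$$z^\top(\sigma^2)=-2(1-\sigma^2)\big(\langle\II(e,e),z\rangle+\sigma^2\big),$$
and hence that
$$\dv(Z)=d+\frac{(d-2)\sigma^2+\langle H-2\,\II(e,e),z\rangle}{1-\sigma^2}.$$
Completing $e$ to an orthonormal basis, we see that $H-2\,\II(e,e)$ is a sum of $d$ normal vectors of length at most $1$. The last scalar product is thus at most $d\rho\sigma$ in absolute value. Both functions $d\rho\sigma\pm(d-2)\sigma^2$ are non-negative and increasing in $\sigma\in[0,\rho/2]$, and so
$$d-(d+2)\,\eta(\rho)\le\dv(Z)\le d+(3d-2)\,\eta(\rho).$$
As $\eta$ is increasing, the upper bound follows from the divergence theorem. For the lower bound we use $\rho\,\eta'(\rho)\ge2\eta(\rho)$ to get
$$\dv\left(\frac Z{1-\eta(\rho)}\right)\ge\frac{d-(d+2)\eta}{1-\eta}+\frac{2\eta}{(1-\eta)^2}\ge d.$$
Integrating over $\{\rho\le r\}$ gives $rF_x'(r)/(1-\eta(r))\ge d\cdot F_x(r)$.
\end{proof}

Note that $-\frac12\log(4-r^2)$ is a primitive of $\eta(r)/r$, and that $F_x(r)\sim\omega_dr^d$ as $r\to0$. For $0<\epsilon_2<\epsilon_1\le1$ we therefore obtain
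\begin{equation}\label{eq ball volume}
\left(1-\frac{\epsilon_2^2}4\right)^{\frac d2}\le\frac{F_x(\epsilon_2)}{\omega_d\,\epsilon_2^d}\le\left(1-\frac{\epsilon_2^2}4\right)^{-\frac{3d-2}2}
\end{equation}
and
\begin{equation}\label{eq ball ratio}
\Gamma^{-d}\le\frac{\epsilon_2^d\,F_x(\epsilon_1)}{\epsilon_1^d\,F_x(\epsilon_2)}\le\Gamma^{3d-2},\quad\text{where }\Gamma=\left(\frac{4-\epsilon_2^2}{4-\epsilon_1^2}\right)^{\frac12}.
\end{equation}

\subsection{Chords and Ricci curvature}
To prove Theorem \ref{sat slope} we have to bring the factor $3d-2$ down to $d$ by averaging over $x$. This takes two lemmas.

\begin{lem}\label{lem chord}
Let $\gamma$ be a unit speed geodesic of $M$ and $\rho(t)=|\gamma(t)-\gamma(0)|$. For $0<t<\pi$ we have $\rho(t)\le2\tan(t/2)\cdot\rho'(t)$. In particular $\rho$ is strictly increasing and $2\sin(t/2)\le\rho(t)\le t$.
\end{lem}

\begin{proof}
Set $a(t)=\tan(t/2)$ and $\zeta(t)=\gamma(t)-\gamma(0)-a(t)\gamma'(t)$, so that $\zeta'=\frac{1-a^2}2\gamma'-a\gamma''$. Since $\gamma''$ is orthogonal to $\gamma'$ and has length at most $1$, we get $|\zeta'|\le\frac{1+a^2}2=a'$ and thus $|\zeta|\le a$. Squaring gives $\rho^2\le2a\rho\rho'$, which is the first claim. It implies that $\rho(t)/\sin(t/2)$ is non-decreasing, and the rest follows.
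\end{proof}

For a unit tangent vector $v$ set $R(v)=-\Ric(v,v)$. In the next lemma, $E$ and $\Var$ refer to the uniform distribution on the unit sphere $T^1_xM$.

\begin{lem}\label{lem ricci}
Let $d\ge2$, let $w$ be a positive bounded measurable function on $T^1_xM$ with $\sup w\le\Lambda\cdot\inf w$, and set $\beta=\sinh(\frac12\log\Lambda)$. Then
$$E(wR)\le(d+2)\left(\frac12+\frac{\beta^2}d\right)E(w).$$
\end{lem}

\begin{proof}
Normalize $E(w)=1$ and set $m=\inf w$. From $E((\Lambda m-w)(w-m))\ge0$ we get $\Var(w)\le(\Lambda m-1)(1-m)\le\frac{(\Lambda-1)^2}{4\Lambda}=\beta^2$. Hence
\begin{equation}\label{eq cs}
E(wR)\le E(R)+\beta\sqrt{\Var(R)}.
\end{equation}
We will see that $R$ can only have large variance if its mean is well below $\frac{d+2}2$.

The quartic polynomial $Q(v)=|v|^4-|\II(v,v)|^2$ on $T_xM$ takes values in $[0,1]$ on the unit sphere. If $(e_i)$ is an orthonormal basis, its euclidean Laplacian is
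$$\Delta Q=4(d+2)|v|^2-8\sum_i|\II(v,e_i)|^2-4\langle H,\II(v,v)\rangle.$$
Write $Q=Q_0|v|^4+Q_2|v|^2+Q_4$ with $Q_j$ harmonic and homogeneous of degree $j$. Then $Q_0=E(Q)\ge0$, and on the unit sphere $\Delta Q=4(d+2)Q_0+(2d+8)Q_2$. The Gauss equation $R(v)=\sum_i|\II(v,e_i)|^2-\langle H,\II(v,v)\rangle$ thus becomes
\begin{equation}\label{eq gauss}
R(v)=\frac{d+2}2(1-Q_0)-\frac{d+4}4Q_2(v)-\frac32\langle H,\II(v,v)\rangle.
\end{equation}

Along a great circle, $Q-\frac12$ is a trigonometric polynomial of degree at most $4$ bounded by $\frac12$, so Bernstein's inequality gives $|Q''|\le8$. Since $Q\ge0$, Taylor's formula yields $(Q')^2\le16\,Q$. Spherical harmonics of degree $2$ have eigenvalue $2d$, and so the spherical gradient of $Q$ satisfies
$$2d\cdot E(Q_2^2)\le E(|\nabla Q|^2)\le16\,Q_0.$$
Next, the matrix $B$ of the quadratic form $\langle H,\II(v,v)\rangle$ has trace $|H|^2$ and norm at most $|H|$. On the sphere this form has mean $|H|^2/d$ and second moment $\frac{(\tr B)^2+2\tr(B^2)}{d(d+2)}$, hence variance at most $\frac{2|H|^2}{d+2}$. Combining all this with \eqref{eq cs} and \eqref{eq gauss} we get
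\begin{align*}
E(wR)\le\frac{d+2}2&+\left(\beta\,\frac{d+4}4\sqrt{\frac{8Q_0}d}-\frac{d+2}2Q_0\right)\\
&+\frac32\left(\beta\sqrt{\frac2{d+2}}\,|H|-\frac{|H|^2}d\right).
\end{align*}
Maximizing in $\sqrt{Q_0}$ and in $|H|$, the last two summands add up to at most
$$\frac{(d+4)^2+3d^2}{4d(d+2)}\,\beta^2=\left(1+\frac4{d(d+2)}\right)\beta^2\le\frac{d+2}d\,\beta^2,$$
as claimed.
\end{proof}

\subsection{Growth of the thick diagonal}

\begin{proof}[Proof of Theorem \ref{sat slope}]
For $r\le1$ we have $\eta(r)\le\frac{r^2}4+\frac{r^4}8$. Integrating Proposition \ref{prop balls} over $x$ therefore gives the lower bound for $rC'/C$, and also the upper bound if $d=1$. Suppose from now on that $d\ge2$, and set
$$\ell=2\arcsin\frac r2,\qquad\Lambda=\left(\frac\ell r\right)^{d+2}\left(\frac{\sinh(\sqrt2\ell)}{\sqrt2\ell}\cdot\frac r{\sin r}\right)^{d-1}.$$
Let $\beta=\sinh(\frac12\log\Lambda)$ if $d\ge3$. If $d=2$ then $R\le2$ everywhere, so the conclusion of Lemma \ref{lem ricci} holds with $\beta=0$, and we take this value instead. In both cases set $\alpha=\frac16+\frac{\beta^2}{3d}$.

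By Lemma \ref{lem chord}, for each $v\in T^1M$ there is a unique time $t_v<\pi$ at which the chord of the geodesic with initial velocity $v$ has length $r$. Moreover $r\le t_v\le\ell$ and
$$r\cdot\frac{\partial t_v}{\partial r}\le2\tan\frac{t_v}2\le\frac{\tan(\ell/2)}{\ell/2}\cdot t_v.$$
Parts (2) and (3) of Proposition \ref{prop reach} show that $C(r)=\int_{T^1M}\int_0^{t_v}J(v,t)\,dt\,dv$, where $dv$ is now the Liouville measure. Differentiating we get
\begin{equation}\label{eq derivative}
rC'(r)\le\frac{\tan(\ell/2)}{\ell/2}\,e^{\alpha\ell^2}\cdot I,\quad\text{where }I=\int_{T^1M}t_v\,e^{-\alpha t_v^2}J(v,t_v)\,dv.
\end{equation}

We claim that $I\le d\cdot C(r)$. Let $g_t$ be the geodesic flow. The index lemma \cite{Chavel}, applied to parallel fields multiplied by a linear function, gives
$$t\cdot\partial_t\log J(v,t)\le d-1+t^2\int_0^1\theta^2R(g_{\theta t}v)\,d\theta.$$
Writing the integrand of $I$ as the integral of its derivative, we obtain
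\begin{equation}\label{eq I}
I\le\int_{T^1M}\int_0^{t_v}\left(d-2\alpha t^2+t^2\int_0^1\theta^2R(g_{\theta t}v)\,d\theta\right)e^{-\alpha t^2}J(v,t)\,dt\,dv.
\end{equation}
Fix $\theta$. Since the geodesic flow preserves the Liouville measure, we have
$$\int_{T^1M}\int_0^{t_v}\psi(g_{\theta t}v)\,t^2e^{-\alpha t^2}J(v,t)\,dt\,dv=\int_{T^1M}\psi\cdot w_\theta\,dv$$
for every continuous function $\psi$, where
$$w_\theta(v)=\int_0^\ell t^2e^{-\alpha t^2}J(g_{-\theta t}v,t)\cdot\mathbf 1\{t\le t_{g_{-\theta t}v}\}\,dt.$$
The indicator equals $1$ for $t\le r$. So, by \eqref{eq jacobian},
$$\left(\frac{\sin r}r\right)^{d-1}\!\int_0^rt^{d+1}e^{-\alpha t^2}dt\le w_\theta\le\left(\frac{\sinh(\sqrt2\ell)}{\sqrt2\ell}\right)^{d-1}\!\int_0^\ell t^{d+1}e^{-\alpha t^2}dt,$$
and rescaling the last integral shows that $\sup w_\theta\le\Lambda\inf w_\theta$. Lemma \ref{lem ricci}, applied in each fiber, now gives $\int R\,w_\theta\le3(d+2)\alpha\int w_\theta$. In other words, we may replace $R$ in \eqref{eq I} by the constant $3(d+2)\alpha$. This proves the claim:
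$$I\le d\int_{T^1M}\int_0^{t_v}(1+\alpha t^2)e^{-\alpha t^2}J(v,t)\,dt\,dv\le d\cdot C(r).$$

We have $\frac{\tan(\ell/2)}{\ell/2}=\frac{\sin\ell}{\ell}(1-\frac{r^2}4)^{-1}$ and $\log\frac{\sin\ell}\ell\le-\frac{\ell^2}6-\frac{\ell^4}{180}$. Thus \eqref{eq derivative} yields
$$\frac{rC'(r)}{C(r)}\le\frac{d\cdot e^\xi}{1-r^2/4},\quad\text{where }\xi=\frac{\beta^2\ell^2}{3d}-\frac{\ell^4}{180},$$
and it remains to check that
\begin{equation}\label{eq xi}
e^\xi\le\left(1-\frac{r^2}4\right)\left(1+\frac{r^2}4+\frac{r^4}8\right)=1+\frac{r^4}{16}\left(1-\frac{r^2}2\right).
\end{equation}
For $d=2$ this is clear because $\xi<0$. For $d\ge3$ we have $r^2\le\frac23$. The power series of $\ell/r$ and of $\log(r/\sin r)$ have non-negative coefficients, so evaluating at $r^2=\frac23$ shows that
$$\frac\ell r\le1+0.046\,r^2,\qquad\ell^2\le1.063\,r^2,\qquad\log\frac r{\sin r}\le0.171\,r^2.$$
Using also $\log\frac{\sinh(\sqrt2\ell)}{\sqrt2\ell}\le\frac{\ell^2}3\le0.355\,r^2$ we get
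$$\tfrac12\log\Lambda\le\big(0.023(d+2)+0.263(d-1)\big)r^2\le0.286\left(d-\tfrac34\right)r^2\le0.572.$$
Now $\sinh y\le1.056\,y$ on $[0,0.572]$ and $(d-\frac34)^2\le d(d-1)$. Since $dr^2\le2$, it follows that $\beta^2\le0.183\,(d-1)r^2$, and then that $\xi\le0.06\,(1-\frac1d)r^4<0.03$. As $e^y\le1+1.02\,y$ on $[0,0.03]$, we obtain $e^\xi\le1+\frac{r^4}{16}(1-\frac1d)$. This implies \eqref{eq xi} because $\frac{r^2}2\le\frac1d$.
\end{proof}

\section{Counting close pairs}\label{sec sampling}

In this section we prove the first parts of Theorems \ref{sat table} and \ref{sat sharp}. Like Grillet and Souto, we rely on the inequalities of Chebyshev and Popoviciu. We apply them to the sums $W_t$ instead of to $P_1$ and $P_2$ separately, so that fluctuations common to both counts cancel.

\subsection{A bound for general scales}
Fix $d$ and scales $0<\epsilon_2<\epsilon_1\le\min\{1,\sqrt{2/d}\}$ with $\epsilon_2\le\frac12$. With $T=(\epsilon_1/\epsilon_2)^{\frac12}$ and with $\Gamma$ as in \eqref{eq ball ratio}, set
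\begin{gather*}
U=\exp\left(\frac d8(\epsilon_1^2-\epsilon_2^2)+\frac d{32}(\epsilon_1^4-\epsilon_2^4)\right),\qquad D=\Gamma^{3d-2}-\Gamma^{-d},\\
\CV=\omega_d\,\epsilon_2^d\left(1-\frac{\epsilon_2^2}4\right)^{\frac d2},\qquad\Theta=\left(1-\frac{\epsilon_2^2}4\right)^{1-2d},\\
S=\frac1{(1-U/T)^2}+\frac1{(UT-1)^2}+\frac1{4T},\qquad A=8(\Theta-1)+\Theta\,U^2D^2S.
\end{gather*}

\begin{sat}\label{sat general}
Suppose that $U<T$, and let $M\subset\BR^s$ be a closed submanifold with $1\le\dim(M)\le d$ and $\tau(M)\ge1$. If $\delta>0$ and
$$n\ge1+\frac A\delta+\left(\frac{2S}{\delta\,\CV}\cdot\vol(M)\right)^{\frac12},$$
then \eqref{eq estimator} returns $\dim(M)$ with probability at least $1-\delta$.
\end{sat}

\begin{proof}
We use the notation of Section \ref{sec estimator}, with $k=\dim(M)\le d$. Consider the functions
$$w(x)=\frac{F_x(\epsilon_2)}{p_2\vol(M)}\quad\text{and}\quad u_x=q\cdot\frac{F_x(\epsilon_1)}{F_x(\epsilon_2)},$$
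which satisfy $E(w)=1$ and $E(w\,u_x)=u$. Integrating Theorem \ref{sat slope} and using \eqref{eq ball volume} and \eqref{eq ball ratio}, all in dimension $k$, we get
$$U^{-1}\le u\le U,\qquad\Gamma^{-d}\le u_x\le\Gamma^{3d-2},\qquad w\le\Theta,\qquad p_2\ge\frac\CV{\vol(M)}.$$
For the last inequality note that $\omega_{j+1}\epsilon_2\le\omega_j$ for all $j$, because $\epsilon_2\le\frac12$.

We have $\bar h_t(x)=p_2\,w(x)(t-u_x)$. With respect to the probability density $w$, the function $u_x$ has mean $u$ and ranges over an interval of length at most $D$, so its variance is at most $D^2/4$. Hence $E(\bar h_t^2)\le p_2^2\,\Theta\big((t-u)^2+D^2/4\big)$. From \eqref{eq moments} and \eqref{eq variance} we deduce that
\begin{equation}\label{eq chebyshev}
\frac{\Var(W_t)}{E(W_t)^2}\le\frac1\lambda\cdot\frac{t^2+q(u-2t)}{(t-u)^2}+\frac1n\left(4(\Theta-1)+\frac{\Theta D^2}{(t-u)^2}\right).
\end{equation}

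Let us add up these bounds for $t=T$ and $t=1/T$. The function
$$\Sigma(u)=\sum_t\frac{t^2}{(t-u)^2}=\frac1{(1-u/T)^2}+\frac1{(uT-1)^2}$$
is convex on $[U^{-1},U]$, and $\Sigma(U)-\Sigma(U^{-1})=\frac{T+U}{T-U}-\frac{TU+1}{TU-1}\ge0$. So $\Sigma\le\Sigma(U)$ on this interval, and also $\sum_t(t-u)^{-2}=u^{-2}\Sigma(u^{-1})\le U^2S$. The term $q(u-2t)/(t-u)^2$ is negative for $t=T$. For $t=1/T$ it is at most $\frac q{4t}\le\frac1{4T}$, since $(u-t)^2\ge4t(u-2t)$. The right sides of \eqref{eq chebyshev} thus add up to at most $S/\lambda+A/n$.

As $E(W_{1/T})<0<E(W_T)$, Lemma \ref{lem signs} and Chebyshev's inequality bound the probability of failure by
$$\frac S\lambda+\frac An\le\frac{2S\vol(M)}{\CV\,(n-1)^2}+\frac A{n-1}=\delta\,(y^2+y'),$$
where $y=\frac1{n-1}\big(\frac{2S\vol(M)}{\delta\CV}\big)^{\frac12}$ and $y'=\frac A{\delta(n-1)}$. By assumption $y+y'\le1$, and we are done.
\end{proof}

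\subsection{Choosing the scales}
Evaluating the formulas above at the scales of Table \ref{table main} gives the bounds in Table \ref{table constants}. Its last column will be used in Section \ref{sec large}.

\begin{table}[H]
\begin{tabular}{|r|l|r|r|l||r|}
\hline
$d$&$1-U/T\ge$&$S\le$&$A\le$&$\CV\ge$&$m$\\ \hline
1&0.533&3.9&0.48&0.318&--\\ \hline
2&0.327&10.2&6.8&0.208&7.2\\ \hline
3&0.223&21.5&17.8&0.109&8.8\\ \hline
4&0.180&32.6&30.5&0.0381&10\\ \hline
5&0.136&56.3&50.4&0.0141&12.5\\ \hline
6&0.110&86.1&68.5&$4.26\cdot10^{-3}$&14.5\\ \hline
7&0.0884&133&106&$1.19\cdot10^{-3}$&17.5\\ \hline
8&0.0707&206&147&$3.14\cdot10^{-4}$&21\\ \hline
9&0.0560&326&184&$7.81\cdot10^{-5}$&26\\ \hline
10&0.0518&381&215&$1.34\cdot10^{-5}$&28\\ \hline
\end{tabular}
\medskip
\caption{The constants of Theorem \ref{sat general} at the scales of Table \ref{table main}.}\label{table constants}
\end{table}

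\begin{proof}[Proof of Theorem \ref{sat table} (1)]
In each row we have $1+10A\le a_d$ and $20S/\CV\le b_d^2$. Apply Theorem \ref{sat general} with $\delta=\frac1{10}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sat sharp} (1)]
For $d\le10$ we have $\vol(M)\ge\vol(\BS^d)>4$, so it suffices to have $\frac12a_d+b_d\le N_d(1)$. This holds, because $N_1(1),\dots,N_{10}(1)$ exceed respectively
$$80,\ 120,\ 210,\ 380,\ 760,\ 1500,\ 3500,\ 8100,\ 19000,\ 49000.$$

Suppose now that $d\ge11$ and set $f=d+8\ge19$, so that $\epsilon_1^2=2/d$ and $\epsilon_2^2=2/f$. Then
\begin{align*}
\log T&=-\frac14\log\left(1-\frac8f\right)\ge\frac2f+\frac8{f^2}+\frac{128}{3f^3},\\
\log U&=\frac2f+\frac2{f^2}+\frac8{df^2},
\end{align*}
and hence $\log(T/U)\ge6/f^2$. Using $(1-e^{-y})^{-1}\le1+1/y$ and $UT-1\ge2/f$ we get
$$S\le\left(1+\frac{f^2}6\right)^2+\frac{f^2}4+\frac14\le0.03\,f^4.$$
Bernoulli's inequality gives $\CV\ge\frac34\omega_d(2/f)^{d/2}$, and so
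$$\left(\frac{20S}{\CV}\cdot\vol(M)\right)^{\frac12}\le0.9\cdot N_d(\vol(M)).$$
As for $A$, we have $\Theta\le e$ and $U^2\le T^2\le1.32$. Moreover $\log\Gamma\le\frac{\epsilon_1^2-\epsilon_2^2}{2(4-\epsilon_1^2)}=\frac8{f(4d-2)}$, whence $D\le e^{8/f}-1\le10/f$. It follows that $1+10A\le110f^2$. On the other hand \eqref{eq minimal volume} gives $\vol(M)\ge8\,\omega_d$, and thus
$$0.1\cdot N_d(\vol(M))\ge0.1\cdot9.5^{\frac{11}4}\sqrt8\cdot f^2>110f^2.$$
The claim follows from Theorem \ref{sat general} with $\delta=\frac1{10}$.
\end{proof}

\section{Manifolds of large volume}\label{sec large}

When the volume is large, close pairs are rare and almost independent. This is the Poisson limit of Silverman and Brown \cite{SB}, and independence is one of the two assumptions of the heuristic model in \cite{GS}. It allows us to replace Chebyshev's inequality by a normal approximation. Let $\Psi(z)$ be the probability that a standard normal variable exceeds $z$. We need the following two results.

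\medskip
\noindent{\bf Poisson approximation} \cite[Theorem 2]{AGG}. Let $(I_a)$ be a finite family of indicator variables, and suppose that each index $a$ lies in a set $B_a$ such that $I_a$ is independent of $(I_b)_{b\notin B_a}$. Then the total variation distance between $(I_a)$ and a family of independent Poisson variables with the same means is at most
$$4\sum_a\Big(\sum_{b\in B_a}E(I_a)E(I_b)+\sum_{b\in B_a\setminus\{a\}}E(I_aI_b)\Big).$$

\noindent{\bf Berry--Esseen inequality for Poisson sums} \cite[Section 3]{KS}. Let $W=\xi_1+\dots+\xi_\nu$, where the $\xi_i$ are independent and identically distributed and $\nu$ is an independent Poisson variable. Set $\sigma^2=\Var(W)=E(\nu)E(\xi_1^2)$. Then the distribution function of $(W-E(W))/\sigma$ differs from the standard normal one by at most $0.31\cdot E(\nu)E(|\xi_1|^3)/\sigma^3$.

\begin{proof}[Proof of Theorem \ref{sat table} (2)]
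Set $V=\vol(M)$. In view of part (1) we may assume that $b_d'V^{\frac12}\le n\le a_d+b_dV^{\frac12}$. The number $m$ in Table \ref{table constants} satisfies $m\sqrt{2/\CV}<b_d'$. Since $\lambda\ge\binom n2\CV/V$, we have $\lambda\ge m^2$ as soon as $V$ is large.

To each pair $\{i,j\}$ attach the indicators of the two events $|x_i-x_j|\le\epsilon_2$ and $\epsilon_2<|x_i-x_j|\le\epsilon_1$, and let $B_a$ consist of the indices whose pair meets that of $a$. The two indicators of the same pair have product zero. By \eqref{eq ball volume} and \eqref{eq ball ratio}, $F_x(\epsilon_1)$ is bounded in terms of $d$ alone, so each of the $O(n^3)$ terms in the Poisson approximation is $O(V^{-2})$. Up to an error $O(V^{-\frac12})$, uniform in $M$, we may thus assume that $P_2$ and $P_1-P_2$ are independent Poisson variables.

For $t=T^{\pm1}$, the variable $W_t=(t-q)P_2-q(P_1-P_2)$ is then a Poisson sum with mean $\lambda(t-u)$ and variance $\sigma^2=\lambda(t^2+q(u-2t))$. In each row of Table \ref{table main} we have $2q\le1/T\le t$. Hence the summands are at most $t-q$ in absolute value, and
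$$\lambda(t-q)^2\le\sigma^2\le\lambda\max\{t,u\}^2.$$
The Berry--Esseen error is therefore at most $0.31(t-q)/\sigma\le0.31/m$, and Lemma \ref{lem signs} bounds the probability of failure by
$$\Psi\left(m\left(1-\frac uT\right)\right)+\Psi\left(m\left(1-\frac1{uT}\right)\right)+\frac{0.62}m+O(V^{-\frac12}).$$
One of the numbers $u$ and $1/u$ is at most $1$, and the other is at most $U$. For $d=2,\dots,10$ the tables give
$$\Psi\big(m(1-U/T)\big)+\frac{0.62}m<0.0985\quad\text{and}\quad m(1-1/T)>3.1.$$
Since $\Psi(3.1)<0.001$, the probability of failure is at most $0.0995+O(V^{-\frac12})$. This is less than $\frac1{10}$ for large $V$.
\end{proof}

\section{No scales do better}\label{sec lower}

In this section we prove the second part of Theorem \ref{sat sharp}. The examples are unions of unit spheres. We first show that their bias forces the scales to be small, and then that at such scales the fluctuations of the counts are too large.

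\subsection{The bias of the sphere}
For $M=\BS^d$ with $d\ge3$ the function $F=F_x$ does not depend on $x$. It is constant for $r\ge2$, and
\begin{equation}\label{eq sphere density}
F'(r)=d\,\omega_d\,r^{d-1}\left(1-\frac{r^2}4\right)^{\frac{d-2}2}\quad\text{for }r\le2.
\end{equation}
In particular $F(r)\le\omega_dr^d$ and $F'(r)\le2d\,\omega_d$. For $r<2$ we also get from \eqref{eq sphere density} that $(rF')'\le(d-\frac{d-2}4r^2)F'$ and $(r^3F')'\le(d+2)r^2F'$. With $a=\frac{d-2}{4(d+2)}$, these combine to $((r+ar^3)F')'\le d\cdot F'$. Integrating we obtain
\begin{equation}\label{eq sphere slope}
\frac{rF'(r)}{F(r)}\le\frac d{1+ar^2}\quad\text{for all }r>0.
\end{equation}

\begin{lem}\label{lem sphere}
There is a universal constant $K$ with the following property. Let $d\ge3$, $\epsilon_1>\epsilon_2>0$ and $L=\log(\epsilon_1/\epsilon_2)$. If $F(\epsilon_1)/F(\epsilon_2)=e^{(d-\frac12+g)L}$ with $g>0$, then $g<\frac12$ and
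$$\epsilon_2^d\le K\left(\frac2d\right)^{\frac d2}e^{-gd-\frac12dL}.$$
\end{lem}

\begin{proof}
Set $z=a\epsilon_1\epsilon_2$. If $y,y'>0$ satisfy $yy'=z^2$, then
$$\frac y{1+y}+\frac{y'}{1+y'}=1-\frac{1-z^2}{1+y+y'+z^2}\ge\min\left\{1,\frac{2z}{1+z}\right\}.$$
Integrating \eqref{eq sphere slope} and pairing $r$ with $\epsilon_1\epsilon_2/r$ we thus get
$$\frac12-g\ge\frac dL\int_{\epsilon_2}^{\epsilon_1}\frac{ar^2}{1+ar^2}\,\frac{dr}r\ge d\cdot\min\left\{\frac12,\frac z{1+z}\right\}.$$
It follows that $g<\frac12$ and $z\le\frac{1-2g}{2d-1}$. Hence
$$\epsilon_2^d=\left(\frac za\right)^{\frac d2}e^{-\frac12dL}\le\left(\frac{d+2}{d-2}\cdot\frac{2d}{2d-1}\right)^{\frac d2}\left(\frac2d\right)^{\frac d2}e^{-gd-\frac12dL},$$
and the first factor on the right is bounded.
\end{proof}

\subsection{Fluctuations}
The scales are now arbitrary, so there may be too few close pairs for a normal approximation. We use instead the fourth moment method, with a quartic polynomial as in \cite{HZZ}.

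\begin{proof}[Proof of Theorem \ref{sat sharp} (2)]
Let $M\subset\BR^{d+1}$ be the union of $\lfloor V/\vol(\BS^d)\rfloor$ unit spheres at mutual distance greater than $\max\{2,\epsilon_1\}$. It has reach $1$ and volume in $[\frac V2,V]$. If the claim is false, then there is a sequence of tuples $(d,V,\epsilon_1,\epsilon_2,n)$ with $n/N_d(V)\to0$ for which the estimator succeeds on $M$ with probability at least $0.9$. All limits below are taken along this sequence.

Set $N=\binom n2$, $L=\log(\epsilon_1/\epsilon_2)$ and $\theta=e^{-(d-\frac12)L}$, and consider
$$h=f_2-\theta f_1,\qquad W=\sum_{i<j}h(x_i,x_j)=P_2-\theta P_1=T\cdot W_{1/T}.$$
Writing $\mu=E(P_1-P_2)$, Lemma \ref{lem signs} gives
\begin{equation}\label{eq success}
\lambda\ge0.9,\qquad\mu\ge0.9,\qquad\theta\ge\frac1N,\qquad\Prob(W>0)\le0.1.
\end{equation}
We normalize by $\sigma>0$, where $\sigma^2=N\cdot E(h^2)=(1-\theta)^2\lambda+\theta^2\mu$.

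\medskip
\noindent{\em Step 1: both $d$ and $n$ tend to infinity.} A close pair lies in a single sphere, so $\lambda\le n^2\vol(\BS^d)/V$. This would tend to $0$ along any subsequence with $d$ bounded. Hence $d\to\infty$, and we assume that $d\ge3$. Suppose that $n$ is bounded along a subsequence. Then $\theta\ge1/N$ gives $L=O(1/d)$, and $\mu>0$ gives $\epsilon_2<2$, so that $\epsilon_1-\epsilon_2=O(1/d)$. From $F'\le2d\,\omega_d$ and \eqref{eq minimal volume} we get $p_1-p_2=O(d^{-\frac12})$. Thus $\mu\to0$, contradicting \eqref{eq success}.

\medskip
\noindent{\em Step 2: we have $-o(1)\le E(W)/\sigma\le2$.} The distribution of $h(x,\cdot)$ does not depend on $x$, so $\Var(W)\le\sigma^2$ by \eqref{eq variance}. The upper bound then follows from \eqref{eq success} and Chebyshev's inequality.

For the lower bound suppose that $E(W)<0$. Then $p_1/p_2=e^{(d-\frac12+g)L}$ with $g>0$, and Lemma \ref{lem sphere} applies. Since $g<\frac12$, we have
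$$E(W)^2=\lambda^2(e^{gL}-1)^2\le\lambda^2g^2L^2e^L.$$
On the other hand
$$\sigma^2\ge\frac{\lambda\mu}{\lambda+\mu}=\lambda\left(1-\frac{p_2}{p_1}\right)\ge\lambda\left(1-e^{-\frac12dL}\right)\ge\lambda\left(1+\frac2{dL}\right)^{-1}.$$
Now $\lambda\le n^2\omega_d\epsilon_2^d/V$, and $N_d(V)^2$ is at most a universal constant times $d^4(d/2)^{d/2}V/\omega_d$. So Lemma \ref{lem sphere} gives $\lambda\le K'(n/N_d(V))^2d^4e^{-gd-\frac12dL}$ with $K'$ universal. Using $L\le\frac13dL$ we conclude that
$$\frac{E(W)^2}{\sigma^2}\le K'\left(\frac n{N_d(V)}\right)^2\cdot\Big[(gd)^2e^{-gd}\Big]\cdot\Big[\big((dL)^2+2dL\big)e^{-\frac16dL}\Big].$$
Both square brackets are universally bounded, so the right side tends to $0$.

\medskip
\noindent{\em Step 3: the fourth moment.} Set $\phi=(h-E(h))/\sigma$ and
$$Y=\sum_{i<j}\phi(x_i,x_j)=\frac{W-E(W)}\sigma.$$
By Step 2 we have $E(h)/\sigma=O(1/N)$, and so $E(Y^2)=N\cdot E(\phi^2)\to1$. Moreover
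$$\frac{N\cdot E(h^4)}{\sigma^4}=\frac{(1-\theta)^4\lambda+\theta^4\mu}{((1-\theta)^2\lambda+\theta^2\mu)^2}\le\frac1{\min\{\lambda,\mu\}}\le\frac{10}9,$$
and Minkowski's inequality yields $N\cdot E(\phi^4)\le\frac{10}9+o(1)$.

Consider the integral operator with kernel $\phi$ on $L^2(M,\Prob)$. The squares of its eigenvalues add up to $E(\phi^2)\le1/N$. It kills the constants, and it acts as $E(h)/\sigma=O(1/N)$ on locally constant functions of mean zero. By rotational invariance it acts as a scalar on the spherical harmonics of any given positive degree on any given sphere, and these spaces have dimension at least $d+1$. The square of every eigenvalue is thus at most $\max\{\frac1{(d+1)N},O(N^{-2})\}=o(1/N)$. If $G(x,y)$ is the kernel of the square of the operator, then $E(G^2)$ is the sum of the fourth powers of the eigenvalues, and hence $E(G^2)=o(N^{-2})$.

Now expand $E(Y^4)$ as a sum over multigraphs with four edges. As $\phi(x,\cdot)$ has mean zero for each $x$, the graphs with a vertex of degree one contribute nothing. What remains are a quadruple edge, two double edges, a triangle with one edge doubled, and a $4$-cycle. The mean of $\phi(x,\cdot)^2$ does not depend on $x$, so two double edges contribute the same whether or not they meet. Therefore
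$$E(Y^4)=N\,E(\phi^4)+3N(N-1)E(\phi^2)^2+36\binom n3E(\phi^2G)+72\binom n4E(G^2).$$
The last term is $o(1)$. So is the one before it, because $|E(\phi^2G)|\le E(\phi^4)^{\frac12}E(G^2)^{\frac12}=o(N^{-\frac32})$. We conclude that $E(Y^4)\le\frac{37}9+o(1)$.

\medskip
\noindent{\em Step 4: conclusion.} The polynomial
$$\Pi(y)=y\,(y+\sqrt3)^2(2\sqrt3-y)=-y^4+9y^2+6\sqrt3\,y$$
is non-positive for $y\le0$. Its maximum, attained at $y=\frac{3+\sqrt3}2$, is less than $44$. By Step 2 we have $W/\sigma\ge Y-\delta$ for some sequence of numbers $\delta\to0$. Hence
$$\Prob(W>0)\ge\frac{E(\Pi(Y-\delta))}{44}\ge\frac{9-\frac{37}9}{44}-o(1)=\frac19-o(1).$$
This contradicts \eqref{eq success}, and the theorem is proved.
\end{proof}

\end{document}
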